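# The number of vetoes needed to characterize equilibrium allocations in an economy with public goods and many commodities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an economy with $n\ge3$ agents, public projects, fixed cost shares and a Banach lattice of private goods. Bhowmik (2025) identifies the cost share equilibria among the Pareto optima in two ways: by the veto of the grand coalition in a continuum of perturbed economies, and by the veto of a continuum of Aubin coalitions. We determine how far these families can be reduced. We keep his assumptions on utilities and assume that each project leaves a positive fraction of the total endowment. The lower bounds require at least $n(n-1)$ commodities and a strictly positive price functional.

A subfamily characterizes equilibrium in all such economies if and only if, for each project, it approaches the unperturbed economy from every direction. To guarantee an error of at most $\varepsilon\le1/n$ times the value of trade, the number of economies or coalitions needed per project in the worst case lies between $\varepsilon^{-(n-2)}$ and $C\varepsilon^{-(n-2)}$, where $C$ is an absolute constant. Finally, we drop integrability of utilities, take net endowments to be interior, and measure errors against total wealth. With at least two projects, the exponent for Aubin coalitions then rises to $n-1$, and no family of vetoes by the grand coalition characterizes equilibrium.

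**Keywords:** cost share equilibrium, grand coalition, Aubin core, lower bounds.

## 1 Introduction

This paper asks how many objections an efficient allocation must survive before it can be declared competitive. We work with the model of Mas-Colell (1980), in which public projects form a set without order or linear structure. Each agent pays a given share of the cost of a project, and the prices of private goods may depend on the project.

Two veto mechanisms characterize equilibrium when there are finitely many agents. Aubin (1979) lets agents join a coalition with fractions of their endowments. Hervés-Beloso, Moreno-García and Yannelis (2005) use the grand coalition alone, but let it object in every economy whose endowments have been moved towards the proposed allocation; see also Hervés-Beloso and Moreno-García (2008). Graziano and Romaniello (2012) carry both mechanisms over to public projects, and Graziano, Pesce and Romaniello (2023) study the veto of society when shares depend on the project. Bhowmik (2025, Theorems 4.2, 4.5 and 4.7) obtains both characterizations in Banach lattices. Each of these results uses infinitely many coalitions or economies. It is known from this literature that the perturbations may be taken arbitrarily small. We know of no lower bound on their number, even without public projects.

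Earlier quantitative work addresses other questions. Anderson (1978) bounds the competitive gap of core allocations. Mas-Colell (1978) and Greenberg, Weber and Yamazaki (2004) estimate the proportion of coalitions that block a given allocation in a large economy. Barman and Echenique (2019) bound the size of the coalitions needed under strong concavity. They also test for approximate equilibrium with direct access to the utility functions. In our setting everything except the utilities is known, and one learns only whether a veto occurs.

Our first contribution is a sharp count (Theorems 3.5, 4.1 and 4.5). Assume (A1)–(A5) of Section 2, and allow a total error of $\varepsilon$ times the value of trade. For $\varepsilon\le1/n$, the worst-case number $R(n,\varepsilon)$ of perturbed economies, or of Aubin coalitions, needed per project satisfies
$$\varepsilon^{-(n-2)}\le R(n,\varepsilon)\le C\,\varepsilon^{-(n-2)},$$
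with $C$ independent of $n$ and of the commodity space. The lower bound holds for all $\varepsilon\le1/3$, in every Banach lattice of dimension at least $n(n-1)$ that has a strictly positive functional. It holds even if all agents have the same smooth homothetic utility. It also applies to any other way of perturbing endowments or costs that never rejects an equilibrium.

Our second contribution, under the same assumptions, is a description of all the subfamilies that still characterize exact equilibrium (Theorem 4.4). Small perturbations are indispensable, and they are needed in every direction and for every project. In particular, no finite family will do.

Our third contribution concerns integrable utilities, the assumption that links different projects. For economies with interior net endowments, we show that it saves exactly one power of $1/\varepsilon$ in the number of Aubin coalitions. Without it, the veto of the grand coalition cannot characterize equilibrium at all (Theorem 4.6).

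Two ideas are borrowed. Continuous prices come from the lattice argument of Podczeck (1996), which Bhowmik also uses. Choosing the utilities after the tests have been fixed is the adversary method familiar from convex optimization (Nemirovski and Yudin, 1983).

Section 2 sets out the model. Section 3 provides approximate prices, our main example and a covering estimate. Section 4 proves the main theorems, and Section 5 contains two deferred proofs.

## 2 Description of Model

Let $N=\{1,\dots,n\}$, with $n\ge3$, be the set of agents, and let $\mathbb B$ be a Banach lattice. Let $\mathscr Y$ be a nonempty set of projects with cost function $c:\mathscr Y\to\mathbb B_+$. Agent $i$ has an endowment $e_i\in\mathbb B_+$ and a utility $u_i:\mathbb B_+\times\mathscr Y\to\mathbb R$. She pays the share $\rho(i,z)\ge0$ of the cost of $z$, where $\sum_i\rho(i,z)=1$. The shares are fixed throughout. Put
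$$e=\sum_ie_i\ne0,\qquad \omega_i^z=e_i-\rho(i,z)c(z),\qquad w^z=e-c(z),$$
and let $L$ be the principal ideal generated by $e$.

An allocation $(x,y)\in\mathbb B_+^n\times\mathscr Y$ is **feasible** if $\sum_ix_i=w^y$. It is **Pareto optimal** if, in addition, no feasible allocation is strictly better for everyone. Given a feasible $(x,y)$, write
$$P_i^z=\{\xi\in\mathbb B_+:u_i(\xi,z)>u_i(x_i,y)\}.$$
The allocation is a **cost share equilibrium** if there are prices $\pi(z)\in\mathbb B_+^*$ such that $\pi(y)\cdot x_i\le\pi(y)\cdot\omega_i^y$ and $\pi(z)\cdot\xi>\pi(z)\cdot\omega_i^z$ for all $i$, $z$ and $\xi\in P_i^z$. An **Aubin coalition** is a nonzero $\gamma\in[0,1]^n$. It **blocks with $z$** if $\sum_i\gamma_i\xi_i=\sum_i\gamma_i\omega_i^z$ for some bundles with $\xi_i\in P_i^z$ whenever $\gamma_i>0$.

We use the following assumptions.

- **(A1)** For each $z$ there is $\lambda>0$ with $\lambda w^z\ge2e$.
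- **(A2)** Each $u_i(\cdot,z)$ is continuous, quasi-concave and strongly monotone.
- **(A3) Essentiality.** For all $i,\xi,z,z'$ we have $u_i(\xi,z')\ge u_i(0,z)$, and $u_i(\zeta,z)\ge u_i(\xi,z')$ for some $\zeta\in\mathbb B_+$.
- **(A4) Integrable utilities.** For each feasible allocation and each $z$, some feasible allocation with project $z$ is weakly better for everyone.
- **(A5) Strong properness.** At a Pareto optimum, each $P_i^z$ equals $\widetilde P_i^z\cap\mathbb B_+$ for a convex set $\widetilde P_i^z$ whose interior meets $L_+$.

Assumptions (A2)–(A5) come from Bhowmik (2025). His requirement that $w^z$ be interior to $\mathbb B_+$ implies (A1), which remains meaningful when the interior is empty. Assumption (A5) follows from the others when $e$ is interior, and from his properness condition when $e$ is quasi-interior.

**Definition 2.1.** A **proposal** consists of data $(\mathbb B,\mathscr Y,c,\rho,(e_i))$ satisfying (A1), a feasible allocation $(x,y)$, and a feasible allocation $(x^z,z)$ for each $z$, with $x^y=x$. A utility profile is **admissible** for the proposal if (A2)–(A5) hold, $(x,y)$ is Pareto optimal, and $u_i(x_i^z,z)\ge u_i(x_i,y)$ for all $i$ and $z$.

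The $x^z$ are the allocations denoted by $\gamma^z$ in Bhowmik's Remark 2.6. Define the net trades, their weighted sum and the **volume of trade** by
$$d_i^z=\omega_i^z-x_i^z,\qquad D^z\alpha=\sum_i\alpha_id_i^z,\qquad h^z=\sum_i(d_i^z)^+.$$
Since $\sum_id_i^z=0$ and $d_i^z\le e_i$, we have $h^z=\frac12\sum_i|d_i^z|\le e$.

For $\alpha\in\mathbb R^n$ put
$$\|\alpha\|=\max_i\alpha_i-\min_i\alpha_i .$$
This is a norm on $X=\mathbb R^n/\mathbb R\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Each unit vector of $X$ has a representative in $[0,1]^n$ with largest coordinate $1$. Subtracting from $\alpha$ the midpoint of its range gives
$$|D^z\alpha|\le\|\alpha\|\,h^z.\tag{2.1}$$

**Definition 2.2.** A **test** is a pair $(z,\alpha)\in\mathscr Y\times[0,1]^n$. It **vetoes** $(x,y)$ if the grand coalition can make everyone better off with project $z$ in the economy with endowments
$$\alpha_ie_i+(1-\alpha_i)\big(x_i^z+\rho(i,z)c(z)\big).$$

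These are the economies of Bhowmik's Theorem 4.5. Their total resources net of cost are $w^z+D^z\alpha$. Hence $(z,\alpha)$ vetoes exactly when
$$D^z\alpha\in K^z:=\sum_i(P_i^z-x_i^z).$$

**Definition 2.3.** The allocation $(x,y)$ is an **$\varepsilon$-equilibrium** if for each $z$ there is $p\in\mathbb B_+^*$ with $p\cdot e>0$ and
$$G_z(p):=\sum_i\big(p\cdot\omega_i^z-\inf p\cdot P_i^z\big)^+\le\varepsilon\,p\cdot h^z.\tag{2.2}$$
A family $(A_z)_{z\in\mathscr Y}$ of subsets of $[0,1]^n$ is **$\varepsilon$-sufficient** for a proposal if the following holds for every admissible profile: when no test $(z,\alpha)$ with $\alpha\in A_z$ vetoes, $(x,y)$ is an $\varepsilon$-equilibrium. Sufficient families of Aubin coalitions are defined in the same way.

The quantity $G_z(p)$ is a competitive gap of the kind used by Anderson (1978). It adds up the amounts by which incomes exceed the cost of a preferred bundle. It also controls budget deviations, since $\sum_i|p\cdot d_i^z|\le2G_z(p)$. Note that a sufficient family may be tailored to the whole proposal.

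When $z$ is fixed we omit it from $\omega_i,w,d_i,D,h,P_i,K$ and $G$.

**Lemma 2.4.** *Fix a proposal and an admissible profile.*

*(a) Each $K$ is convex and disjoint from $-\mathbb B_+$. Moreover, $K+\mathbb B_+\subseteq K$ and $sK\subseteq K$ for $0<s\le1$.*

*(b) If $\gamma$ blocks with $z$, then $D\gamma\in K$. If $2D\gamma\in K$ and all $\gamma_i\ge1/2$, then $\gamma$ blocks with $z$.*

*(c) The allocation is a $0$-equilibrium if and only if it is a cost share equilibrium. In that case no test vetoes it.*

*Proof.* The set $P_i$ is convex, upward closed and relatively open in $\mathbb B_+$. It contains $x_i^z+b$ for every nonzero $b\ge0$, and by (A3) it does not contain $0$. For each $\xi\in P_i$ there is $\theta\in(0,1)$ with $\theta\xi\in P_i$.

(a) For $0<s\le1$, the bundle $(1-s)x_i^z+s\theta\xi$ has utility at least $u_i(x_i,y)$. Strong monotonicity then gives
$$x_i^z+s(\xi-x_i^z)\in P_i.\tag{2.3}$$
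Pareto optimality gives $0\notin K$. The assertions follow.

(b) If $\gamma$ blocks, then $D\gamma=\sum_i\gamma_i(\xi_i-x_i^z)$. Replace one member's bundle $\xi_j$ by $\theta\xi_j$, and divide the freed vector $\gamma_j(1-\theta)\xi_j$ equally among the $n$ terms of the sum. By (2.3) and monotonicity, the $i$th term now lies in $P_i-x_i^z$. Conversely, suppose $2D\gamma=\sum_i(\xi_i-x_i^z)$ with $\xi_i\in P_i$. Then $\gamma$ blocks by means of the bundles $x_i^z+(\xi_i-x_i^z)/(2\gamma_i)$.

(c) Suppose $G(p)=0$ and $p\cdot e>0$. Then $p\cdot\omega_i\le\inf p\cdot P_i\le p\cdot x_i^z$, and summing over $i$ shows that these are equalities. If $p\cdot\omega_i>0$ and $\xi\in P_i$, then $p\cdot\xi\ge p\cdot\omega_i/\theta>p\cdot\omega_i$. By (A1), some agent has positive income. Taking $\xi=x_i^z+b$ for this agent shows that $p$ is strictly positive. Hence agents with zero income cannot afford a preferred bundle either, and we have an equilibrium. Since $p$ vanishes on each $d_i$ and is strictly positive on $K$, no test vetoes.

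Conversely, equilibrium prices satisfy $G(\pi(z))=0$. They also satisfy $\pi(z)\cdot e>0$, since otherwise $x_i^z+e$ would be affordable. ∎

## 3 Approximate Prices and an Equal Division Economy

### 3.1 Approximate Decentralization

All our positive results under (A1)–(A5) rest on the following alternative.

**Proposition 3.1.** *Fix a proposal, an admissible profile, a project $z$ and $\varepsilon\in[0,1]$, and let $\lambda$ be as in (A1). If no $p\in\mathbb B_+^*$ with $p\cdot e>0$ satisfies (2.2), then there are $a\in[0,1]^n$ and $\eta>0$ such that*
$$\lambda^{-1}(Da-\varepsilon h-\eta e)\in K .$$
*Any such $a$ satisfies $\|a\|>\varepsilon$.*

The proof is in the Appendix. In particular, $(x,y)$ is always a $1$-equilibrium, so $\varepsilon$ measures the improvement on what efficiency alone guarantees.

### 3.2 The Equal Division Economy

Suppose that $\dim\mathbb B\ge n(n-1)$ and that there is a strictly positive $\bar p\in\mathbb B^*$. By the proof of Lemma 2.4(c), no equilibrium exists without such a functional. A Banach lattice of this dimension contains pairwise disjoint positive vectors $b_{ij}$, $i\ne j$, with $\bar p\cdot b_{ij}=1$. Put
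$$d_i=\sum_{j\ne i}(b_{ij}-b_{ji}),\qquad h=\sum_{i\ne j}b_{ij}.$$
Thus $b_{ij}$ is a bundle that $i$ delivers to $j$.

Choose any $g\ge3nh$, any set $\mathscr Y$, any $y\in\mathscr Y$ and any cost function with $0\le c(z)\le g$. The proposal $\mathscr P^*$ is given by
$$\rho(i,z)=\frac1n,\qquad e_i=\frac{2g}n+d_i,\qquad x_i^z=\frac{w^z}n .$$
Here $e=2g$, $w^z\ge g$ and $\omega_i^z\ge2g/(3n)$, so (A1) holds. If $\mathbb B_+$ has interior or quasi-interior points, we may take $g$ to be one. Then $w^z$ and all the $\omega_i^z$ are such points too.

For every project, the net trades are the $d_i$ and the volume of trade is $h$. We have $\bar p\cdot d_i=0$ and $D\alpha=\sum_{i\ne j}(\alpha_i-\alpha_j)b_{ij}$. Hence, for $\varepsilon\ge0$,
$$D\alpha\le\varepsilon h\iff\|\alpha\|\le\varepsilon.\tag{3.1}$$

We give all agents the same utility $u$, with $u(0,z)=0$. For each $z$ it has one of the forms
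$$u(\xi,z)=\min_{1\le j\le k}p_j\cdot\xi\qquad\text{or}\qquad u(\xi,z)=\Big(\frac1k\sum_{j=1}^k(p_j\cdot\xi)^{-\nu}\Big)^{-1/\nu},\tag{3.2}$$
where $\nu>0$ and the strictly positive functionals $p_j$ may depend on $z$. The second function is smooth at every nonzero bundle. It lies between the first function and $k^{1/\nu}$ times the first.

**Lemma 3.2.** *If $u$ has the form (3.2) and $u(w^z,z)=1$ for all $z$, then the profile is admissible for $\mathscr P^*$. A test $(z,\alpha)$ vetoes if and only if $u(w^z+D\alpha,z)>1$.*

*Proof.* Each $u(\cdot,z)$ is continuous, concave, strongly monotone and homogeneous of degree one. This gives (A2), (A3) and superadditivity.

By superadditivity, the utilities at any feasible allocation sum to at most $1$. Any nonnegative vector $(\tau_i)$ with sum $1$ is attained under any project $z$ by the bundles $\tau_iw^z$. Hence (A4) holds. Equal division gives everyone utility $1/n$ under every project, and it is Pareto optimal.

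For (A5), take the set of $\xi\in\mathbb B$ at which all $p_j\cdot\xi>0$ and the formula (3.2) exceeds the given utility level. It is open and convex, and it contains large multiples of $e$.

Finally, a veto implies $u(w^z+D\alpha,z)>1$ by superadditivity. The converse follows by dividing $w^z+D\alpha$ equally. ∎

**Lemma 3.3.** *In $\mathscr P^*$, fix $z$, a nonconstant $v\in\mathbb R^n$ and $f\in\mathbb B$. Suppose that $f\le sDv$ holds for no $s\ge0$. Then some strictly positive $p\in\mathbb B^*$ satisfies $p\cdot w=1$ and $p\cdot Dv<0<p\cdot f$.*

*Proof.* The space $E=\operatorname{span}\{d_i\}$ is finite dimensional. It meets $\mathbb B_+$ only at $0$, because $\bar p$ vanishes on it. It follows that $Q-\mathbb B_+$ is closed for every closed cone $Q\subseteq E$. Indeed, suppose $q_k-b_k$ converges, with $q_k\in Q$ and $b_k\ge0$. If $(q_k)$ were unbounded, normalizing would produce a nonzero element of $E\cap\mathbb B_+$. So $(q_k)$ has a convergent subsequence, and the limit of $q_k-b_k$ lies in $Q-\mathbb B_+$.

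Separating $f$ from $\mathbb R_+Dv-\mathbb B_+$ gives $q\in\mathbb B_+^*$ with $q\cdot Dv\le0<q\cdot f$. Since $Dv\notin\mathbb B_+$, some $q'\in\mathbb B_+^*$ has $q'\cdot Dv<0$. Take $q+\delta(q'+\bar p)$ for small $\delta>0$ and normalize. ∎

### 3.3 The Size of Ray Covers

**Definition 3.4.** A set $V$ of nonzero elements of $X$ is an **$\varepsilon$-ray cover** if, for every $a$ with $\|a\|=1$, there are $v\in V$ and $s\ge0$ with $\|a-sv\|\le\varepsilon$. The least size of such a set is denoted by $R(n,\varepsilon)$.

**Theorem 3.5.** *Let $n\ge3$ and $0<\varepsilon\le1/3$. Then*
$$\varepsilon^{-(n-2)}\le R(n,\varepsilon)\le n(n-1)\lceil1/\varepsilon\rceil^{n-2}.$$
*If $\varepsilon\le1/n$, then $R(n,\varepsilon)\le C\varepsilon^{-(n-2)}$ for an absolute constant $C$.*

The proof is in the Appendix. We make no attempt to optimize $C$.

## 4 Sufficient Families in Finite Economies

### 4.1 Non-dominated Allocations

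We first show that the worst-case number of perturbed economies per project is exactly $R(n,\varepsilon)$.

**Theorem 4.1.** *Let $0<\varepsilon\le1/3$.*

*(a) Every proposal has an $\varepsilon$-sufficient family with at most $R(n,\varepsilon)$ tests per project.*

*(b) Every $\varepsilon$-sufficient family for $\mathscr P^*$ satisfies $|A_z|\ge R(n,\varepsilon)\ge\varepsilon^{-(n-2)}$ for every $z$. This remains true if only common utilities that are concave, homogeneous and smooth away from $0$ are considered.*

*Proof.* (a) Let $V\subseteq[0,1]^n$ be a smallest $\varepsilon$-ray cover, normalized so that $\|v\|=1$ on $V$. For each $z$, take $\lambda$ from (A1). Necessarily $\lambda\ge2$. Put $A_z=\frac{\varepsilon}{2\lambda}V$.

Suppose no price satisfies (2.2) at $z$. Proposition 3.1 and Lemma 2.4(a) give $a$ with $\tau:=\|a\|\in(\varepsilon,1]$ and $\lambda^{-1}(Da-\varepsilon h)\in K$. Choose $v\in V$ and $s\ge0$ with $\|a/\tau-sv\|\le\varepsilon$. Then $s\ge1/2$, and (2.1) gives $\tau sDv\ge Da-\varepsilon h$. Thus $(\tau s/\lambda)Dv\in K$. Since $\tau s\ge\varepsilon/2$, Lemma 2.4(a) shows that the test $(z,\frac{\varepsilon}{2\lambda}v)$ vetoes.

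(b) Suppose $|A_z|<R(n,\varepsilon)$ for some $z$. Then there is $a\in[0,1]^n$ with $\|a\|=1$ and
$$\|a-s\alpha\|>\varepsilon\qquad\text{for all }\alpha\in A_z,\ s\ge0 .$$
Constant vectors never veto, so we discard them. We also add $\mathbf 1-a$, which satisfies the same inequality, so that $A_z$ is nonempty.

**Step I: the utilities.** Put $f=Da-\varepsilon h$. By (3.1) and Lemma 3.3, for each $\alpha\in A_z$ there is a strictly positive $p_\alpha$ with
$$p_\alpha\cdot w=1,\qquad p_\alpha\cdot D\alpha<0<p_\alpha\cdot f .$$
Let $u(\cdot,z)$ be the second function in (3.2), formed from these functionals. For $z'\ne z$ put $u(\xi,z')=\bar p\cdot\xi/\bar p\cdot w^{z'}$. The profile is admissible by Lemma 3.2.

**Step II: no test in the family vetoes.** For $\alpha\in A_z$ we have $p_\alpha\cdot(w+D\alpha)<1$. Since $A_z$ is finite, a large $\nu$ gives $u(w+D\alpha,z)<1$ for all these $\alpha$. No test at another project vetoes, because $\bar p$ vanishes on the $d_i$.

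**Step III: the allocation is not an $\varepsilon$-equilibrium.** Choose $\eta\in(0,1/(3n)]$ smaller than all the numbers $p_\alpha\cdot f$, and let
$$\xi^*=w/n+f-\eta w .$$
Since $f\ge-2h\ge-2w/(3n)$, we have $\xi^*\ge0$. Also $p_\alpha\cdot\xi^*>1/n$ for all $\alpha$, so $\xi^*\in P_i$ for every $i$.

Let $p\in\mathbb B_+^*$ with $p\cdot e>0$, and pick $j$ with $a_j=1$. We use $\inf p\cdot P_j\le p\cdot\xi^*$ for this agent and $\inf p\cdot P_i\le p\cdot w/n$ for the others. This gives
$$G(p)\ge\sum_ia_i\big(p\cdot\omega_i-\inf p\cdot P_i\big)\ge p\cdot Da-p\cdot(f-\eta w)=\varepsilon\,p\cdot h+\eta\,p\cdot w .$$
Since $p\cdot w>0$, inequality (2.2) fails. ∎

**Remark 4.2.** Graziano and Romaniello (2012) perturb costs as well as endowments. No such modification can lower the bound for $\mathscr P^*$. At project $z$, the grand coalition is affected only by the change $v\in\mathbb B$ in its net resources, and it vetoes exactly when $v\in K$. We may assume $w+v\ge0$, since otherwise there is never a veto.

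Suppose that $v$ never vetoes a cost share equilibrium. Let $p$ be strictly positive and vanish on $E$. Under the common utility $p\cdot\xi/p\cdot w^{z'}$, $z'\in\mathscr Y$, equal division is an equilibrium. Hence $p\cdot v\le0$. Adding small multiples of $\bar p$ extends this inequality to all positive $p$ that vanish on $E$. Since $E-\mathbb B_+$ is closed, separation gives $v\le Da$ for some $a\in\mathbb R^n_+$. Choose $t\in(0,1]$ with $ta\in[0,1]^n$. By Lemma 2.4(a), the test $(z,ta)$ vetoes whenever $v$ does.

Choosing the tests sequentially does not help either, because every answer is negative until the first veto.

**Remark 4.3.** The exponent does not depend on using the value of trade as the yardstick. Since $h^z\le e$, the upper bound also holds when the permitted error is $\varepsilon\,p\cdot e$. With $g=3nh$ we have $e=6nh$, so for that error the lower bound is $(6n\varepsilon)^{-(n-2)}$ whenever $\varepsilon\le1/(18n)$. In $\ell_\infty$ or $L_\infty[0,1]$, the $b_{ij}$ can be chosen so that this $g$ is interior.

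We now turn to exact equilibrium.

**Theorem 4.4.** *Fix $\mathscr Y$, a proposal $\mathscr P^*$ as in Section 3.2 with this set of projects, and a family $(A_z)$. The following are equivalent.*

*(i) The family is $0$-sufficient for every proposal with $n$ agents and project set $\mathscr Y$.*

*(ii) The family is $0$-sufficient for $\mathscr P^*$.*

*(iii) For every $z$, every $a$ with $\|a\|=1$ and every $\delta>0$, some $\alpha\in A_z$ satisfies*
$$0<\|\alpha\|<\delta\qquad\text{and}\qquad\Big\|\frac{\alpha}{\|\alpha\|}-a\Big\|<\delta .$$

*In particular, the least number of tests in such a family is $\max\{|\mathscr Y|,\aleph_0\}$.*

*Proof.* Clearly (i) implies (ii).

Assume (iii), and suppose that $(x,y)$ is not a $0$-equilibrium. Proposition 3.1 gives $z$, $a$ and $\eta$ with $\tau:=\|a\|\in(0,1]$ and $\lambda^{-1}(Da-\eta e)\in K$. Choose $\alpha\in A_z$ such that $0<\|\alpha\|<\tau/(2\lambda)$ and $\alpha/\|\alpha\|$ is within $\eta$ of $a/\tau$. For $s=\tau/\|\alpha\|$, inequality (2.1) gives $sD\alpha\ge Da-\eta e$. Since $s>2\lambda$, Lemma 2.4(a) yields
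$$2D\alpha\in K.\tag{4.1}$$
Hence $D\alpha\in K$ and the test $(z,\alpha)$ vetoes. This proves (i).

Now suppose that (iii) fails for some $z$, $a\in[0,1]^n$ and $\delta$. It then fails for every smaller $\delta$. We show that (ii) fails. Let $S$ be the unit sphere of $X$.

Lemma 3.3, with $v=a$ and $f=-Da$, gives a strictly positive $p_0$ with $p_0\cdot w=1$ and $p_0\cdot Da<0$. Take $\delta<1$ so small that, for some $\kappa>0$,
$$p_0\cdot Dv\le-\kappa\qquad\text{whenever }v\in S\text{ and }\|v-a\|<\delta .$$
The rest of $S$ is compact and nonempty. By (3.1), Lemma 3.3 applies to each of its points with $f=Da$. Compactness gives strictly positive $p_1,\dots,p_k$ with $p_j\cdot w=1$ and $p_j\cdot Da>0$, such that each of these points $v$ has $p_j\cdot Dv<0$ for some $j\ge1$. Put
$$u(\xi,z)=\min\{(1+\kappa\delta)\,p_0\cdot\xi,\ p_1\cdot\xi,\dots,p_k\cdot\xi\}.$$
At the other projects use $\bar p$, as in Step I above. The profile is admissible by Lemma 3.2.

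Let $\alpha\in A_z$ be nonconstant and put $v=\alpha/\|\alpha\|$. If $\|v-a\|\ge\delta$, then $p_j\cdot(w+D\alpha)<1$ for some $j\ge1$. Otherwise $\|\alpha\|\ge\delta$, and
$$u(w+D\alpha,z)\le(1+\kappa\delta)(1-\kappa\delta)<1 .$$
So no test in the family vetoes. However, $u(w+tDa,z)>1$ for small $t>0$, so the test $(z,ta)$ does veto. By Lemma 2.4(c), the allocation is not a $0$-equilibrium.

Finally, (iii) forces each $A_z$ to be infinite, and it can be met by countable sets. ∎

### 4.2 Fuzzy Coalitions

Rescaling an Aubin coalition does not affect whether it blocks. We therefore normalize coalitions by $\max_i\gamma_i=1$. Then $\|\gamma\|$ is small exactly when $\gamma$ is close to the grand coalition $\mathbf 1$.

**Theorem 4.5.** *Theorems 4.1 and 4.4 remain true when tests are replaced by normalized Aubin coalitions.*

*Proof.* By Lemma 2.4(b), if $\gamma$ blocks with $z$, then the test $(z,\gamma)$ vetoes. So the examples above, in which no listed test vetoes, are examples in which no listed coalition blocks. This gives the lower bound and the necessity of (iii).

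If $(z,\alpha)$ vetoes, then $(\mathbf 1+\alpha)/2$ blocks with $z$, again by Lemma 2.4(b). This gives the upper bound. Under (iii), the normalized coalition found in (4.1) has norm less than $1/2$. All its coordinates therefore exceed $1/2$, and it blocks. ∎

### 4.3 Economies without Integrable Utilities

We now drop (A4). We assume that every $\omega_i^z$ is interior to $\mathbb B_+$, as in Bhowmik's Theorem 4.7. The allocations $x^z$ need no longer exist, so errors are measured against total wealth.

In this subsection, a family $(\Gamma_z)$ of Aubin coalitions is called $\varepsilon$-sufficient if it has the following property. Whenever the utilities satisfy (A2) and (A3), $(x,y)$ is Pareto optimal and no listed coalition blocks, each $z$ admits a nonzero $p\in\mathbb B_+^*$ with $G_z(p)\le\varepsilon\,p\cdot e$.

For $\varepsilon=0$, this conclusion says that $(x,y)$ is a cost share equilibrium. Indeed, all incomes are positive, and the budget equalities follow by summation at $z=y$, as in Lemma 2.4(c). By Remark 4.3, the optimal exponent for this yardstick is $n-2$ when (A4) is imposed.

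**Theorem 4.6.** *Assume that all net endowments are interior to $\mathbb B_+$.*

*(a) For $\varepsilon>0$ there is an $\varepsilon$-sufficient family with at most $n(1+1/\varepsilon)^{n-1}$ coalitions per project. A family is $0$-sufficient if each $\Gamma_z$ is dense in the set of normalized coalitions.*

*Suppose also that $\dim\mathbb B\ge n$, that $\mathbb B$ has a strictly positive functional $\bar p$, and that $|\mathscr Y|\ge2$. Then there are endowments, costs, shares and an allocation $(x,y)$ with the following properties.*

*(b) There is $\kappa>0$ such that, for all small $\varepsilon>0$, every $\varepsilon$-sufficient family has $|\Gamma_z|\ge\kappa\varepsilon^{-(n-1)}$ for each $z\ne y$. In every $0$-sufficient family, $\Gamma_z$ is dense for each $z\ne y$.*

*(c) There are two profiles satisfying (A2) and (A3), under both of which $(x,y)$ is Pareto optimal, such that the grand coalition vetoes in exactly the same perturbed economies, however endowments and costs are perturbed. The allocation is a cost share equilibrium under only one of them.*

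*Proof.* (a) Fix $z$ and $\varepsilon\ge0$. Each $P_i$ is nonempty by (A2) and (A3). The set
$$M=\Big\{\sum_i\gamma_i(\xi_i-\omega_i):\gamma\in[0,1]^n,\ \xi_i\in P_i\text{ for all }i\Big\}$$
is convex, and $\inf p\cdot M=-G(p)$ for $p\ge0$. If $M+\varepsilon e$ misses $-\operatorname{int}\mathbb B_+$, separation gives the required price.

Otherwise there are $\gamma\ne0$, bundles $\xi_i\in P_i$ and $\eta>0$ with
$$\sum_i\gamma_i(\xi_i-\omega_i)\le-(\varepsilon+\eta)e .$$
Scaling $\gamma$ up preserves this inequality, so we may take $\max_i\gamma_i=1$. Every coalition close to $\gamma$ then blocks, after giving the surplus to one of its members. This proves the claim about dense families.

For $\varepsilon>0$, keep one coordinate equal to $1$ and round the others down to multiples of $\varepsilon$. The left side rises by at most $\varepsilon\sum_i\omega_i\le\varepsilon e$, so the rounded coalition blocks. There are at most $n(1+1/\varepsilon)^{n-1}$ rounded coalitions.

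(b) Choose linearly independent interior vectors $\omega_1,\dots,\omega_n$ with $\bar p\cdot\omega_i=1$. Let every project have the same cost $c$, shared equally, and put $e_i=\omega_i+c/n$ and $x_i=\omega_i$.

Rescale coalitions to lie in the unit simplex $\Delta$, and write $W\gamma=\sum_i\gamma_i\omega_i$. The set $\{v:\sum_iv_i=0,\ Wv\le e\}$ is closed and convex. It contains no ray, because $Wv\le0$ and $\bar p\cdot Wv=0$ force $v=0$. So it is bounded, and there is $m>0$ such that
$$W(a-\gamma)\le\varepsilon e\ \Longrightarrow\ \max_i|a_i-\gamma_i|\le m\varepsilon\qquad(a,\gamma\in\Delta,\ \varepsilon\ge0).$$

Choose $\varepsilon_0>0$ with $\omega_i\ge2\varepsilon_0e$ for all $i$, and let $0\le\varepsilon\le\varepsilon_0$. Fix $z\ne y$, and let $\Gamma$ be the closure of $\Gamma_z\cup\{\mathbf 1/n\}$. Suppose that some $a\in\Delta$ is at distance greater than $m\varepsilon$ from $\Gamma$ in the maximum norm. Put $f=Wa-\varepsilon e$.

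For each $\gamma\in\Gamma$ we have $f\not\le W\gamma$. Hence some strictly positive $p$ satisfies $p\cdot W\gamma<1<p\cdot f$. By compactness, finitely many such functionals $p_j$ serve all of $\Gamma$. Give every agent the utility $\min_jp_j\cdot\xi$ at $z$, and $\bar p\cdot\xi$ at all other projects.

Each agent has utility $1$ at $(x,y)$. By concavity, no coalition in $\Gamma$ blocks with $z$, and no coalition at all blocks with another project. In particular $(x,y)$ is Pareto optimal. But $f-\eta e\in P_i^z$ for all $i$ and small $\eta>0$. Hence, for every nonzero $p\ge0$,
$$G_z(p)\ge p\cdot Wa-p\cdot(f-\eta e)>\varepsilon\,p\cdot e .$$
Sufficiency therefore requires every point of $\Delta$ to be within $m\varepsilon$ of $\Gamma$. Since $\Delta$ has dimension $n-1$, both assertions follow.

(c) Keep these data and fix $z\ne y$. Put $u_i(\xi,z)=\bar p\cdot\xi/m_i$, and let the utility be $\bar p\cdot\xi$ at the other projects. In the first profile all $m_i=2$. In the second, $m_1=1/2$, $m_2=7/2$, and the remaining $m_i$ equal $2$.

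In both profiles $\sum_iP_i^z=\{\xi\ge0:\bar p\cdot\xi>2n\}$, and the corresponding sums also agree at the other projects. These sums determine every veto of the grand coalition. They also show that $(x,y)$ is Pareto optimal. In the first profile, $\bar p$ is an equilibrium price at every project. In the second, agent $1$ prefers $(\omega_1,z)$, which she can afford at any price. ∎

## 5 Appendix

**Proof of Proposition 3.1.** The last assertion follows from (2.1) and Lemma 2.4(a). Suppose that no $a$ and $\eta$ as in the statement exist. We construct a price satisfying (2.2).

**Step I: a price on $L$.** By Lemma 2.4(a), the convex set
$$\lambda(K\cap L)-D[0,1]^n+\varepsilon h$$
misses the cone $\{v\in L:v\le-\eta e\text{ for some }\eta>0\}$. This cone is open in the order unit norm of $L$. Separation gives a positive linear functional $q$ on $L$, with $q\cdot e=1$, that is nonnegative on the first set. Put $m_i=\inf q\cdot(P_i\cap L)$. Taking the infimum of $q$ over that set gives
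$$\sum_i(q\cdot d_i)^++\lambda\sum_i(q\cdot x_i^z-m_i)\le\varepsilon\,q\cdot h.\tag{5.1}$$

**Step II: a continuous price.** In $\mathbb B\times\mathbb R$, the open convex set $\operatorname{int}\widetilde P_i^z\times(-\infty,m_i)$ misses the convex cone $\{(\xi,t):\xi\in L_+,\ t\ge q\cdot\xi\}$. Hence some continuous functional $\mu t-\pi_i\cdot\xi$ is negative on the first set and nonnegative on the second.

Clearly $\mu\ge0$. The case $\mu=0$ is impossible, because $\operatorname{int}\widetilde P_i^z$ meets $L_+$. Normalizing $\mu=1$, we get $\pi_i\le q$ on $L_+$ and $\pi_i\ge m_i$ on $P_i$.

Let $p=0\vee\pi_1\vee\dots\vee\pi_n\in\mathbb B_+^*$. Then $p\ge m_i$ on $P_i$. Since $L$ is an ideal, the Riesz–Kantorovich formula gives $p\le q$ on $L_+$.

**Step III: the estimate.** On $L$ put $q'=q-p\ge0$, and let $\beta_i=p\cdot x_i^z-\inf p\cdot P_i\ge0$. Then
$$q\cdot x_i^z-m_i\ge q'\cdot x_i^z+\beta_i,\qquad (p\cdot d_i)^+\le(q\cdot d_i)^++q'\cdot d_i^- .$$
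Substitute these in (5.1), and use $\sum_id_i^-=h\le e$ and $\lambda w\ge2e$. We obtain
$$\sum_i(p\cdot d_i)^++\lambda\sum_i\beta_i\le\varepsilon\,p\cdot h+(1+\varepsilon)\,q'\cdot h-\lambda\,q'\cdot w\le\varepsilon\,p\cdot h .$$
Since $G(p)=\sum_i(p\cdot d_i+\beta_i)^+$ and $\lambda\ge2$, this proves (2.2). Finally, (5.1) gives $2q'\cdot e\le\lambda\,q'\cdot w\le\varepsilon\,q\cdot h\le1$. Hence $p\cdot e\ge1/2$. ∎

**Proof of Theorem 3.5.** Let $U$ be the unit ball of $X$. Its boundary consists of the $n(n-1)$ facets
$$F_{ij}=\{a\in[0,1]^n:a_i=1,\ a_j=0\}.$$
We measure area on each facet by Lebesgue measure in its $n-2$ free coordinates, so the total area is $n(n-1)$. Write $\delta_i$ for the $i$th coordinate vector.

**Step I: the lower bound.** Fix $v$ with $\|v\|=1$, and let $\Phi:X\to X/\mathbb Rv$ be the quotient map. Measure volume in the quotient by $|\det(\mathbf 1,v,\cdot,\dots,\cdot)|$. On $F_{ij}$, the map $\Phi$ multiplies area by $|v_i-v_j|$.

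The facets with $v_i>v_j$ consist of the points at which lines in the direction $v$ leave $U$. So $\Phi$ maps their union bijectively onto $\Phi(U)$, and
$$\operatorname{vol}\Phi(U)=\sum_{i<j}|v_i-v_j|\le n^2/4 .$$
The inequality holds because the sum is convex in $v\in[0,1]^n$, so it is largest at a vertex of the cube.

Let $S_v$ be the set of unit vectors within $\varepsilon$ of $\mathbb R_+v$. Then $\Phi(S_v)\subseteq\varepsilon\Phi(U)$. If $a\in F_{ij}$ and $\|a-sv\|\le\varepsilon$, then $s\le1+\varepsilon$ and $s(v_i-v_j)\ge1-\varepsilon$. Since $\varepsilon\le1/3$, this gives $v_i-v_j\ge1/2$. It follows that
$$\tfrac12\operatorname{area}(S_v)\le\varepsilon^{n-2}n^2/4 .$$
The sets $S_v$ of a ray cover contain the whole boundary of $U$. Therefore
$$R(n,\varepsilon)\ge\frac{2(n-1)}n\,\varepsilon^{-(n-2)}\ge\varepsilon^{-(n-2)} .$$

**Step II: a grid.** Divide each facet into $\lceil1/\varepsilon\rceil^{n-2}$ equal cubes and take their centres. A point differs from the centre of its cube by at most $\varepsilon/2$ in each coordinate, hence by at most $\varepsilon$ in norm. This proves the first upper bound.

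**Step III: the root lattice.** Identify $X$ with $H=\{b\in\mathbb R^n:\sum_ib_i=0\}$, and let $\Lambda=H\cap\mathbb Z^n$. Then $U$ is the Voronoi cell of $\Lambda$ (Conway and Sloane, 1999, Chapter 21). We need two facts about the translates $v+U$, $v\in\Lambda$.

- They cover $H$. If $\|b-v\|>1$, adding a suitable $\delta_i-\delta_j$ to $v$ reduces its Euclidean distance to $b$.
- Their interiors are disjoint, because every nonzero element of $\Lambda$ has norm at least $2$.

Comparing volumes shows that at most $(t+1)^{n-1}$ points of $\Lambda$ have norm at most $t$.

Put $\varphi(b)=\sum_ib_i^+$. This is a norm on $H$, integer valued on $\Lambda$. It satisfies $\varphi(b)\le n\|b\|/4$, since a mean absolute deviation is at most half the range. Let
$$\Lambda(b)=\{v\in\Lambda:\|b-v\|\le1\}.$$
Then $|\varphi(v)-\varphi(b)|\le n/4$ for $v\in\Lambda(b)$.

*Claim. For every segment $I\subseteq H$, the values of $\varphi$ on $\bigcup_{b\in I}\Lambda(b)$ form an interval of integers.*

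First let $v\ne v'$ lie in the same $\Lambda(b)$. Choose $i,j$ with $v_i'>v_i$ and $v_j'<v_j$, and put $f=b-v$. Then
$$1\ge(b-v')_j-(b-v')_i\ge2-(f_i-f_j),$$
so $f_i-f_j=1$. Replacing $v$ by $v+\delta_i-\delta_j$ therefore only interchanges two coordinates of $f$. The new point lies in $\Lambda(b)$, is closer to $v'$ in the norm $\varphi$, and has a value of $\varphi$ differing by at most $1$. Repeating this shows that $\varphi(\Lambda(b))$ is an interval.

Now suppose that an intermediate integer $k$ is omitted along $I$. The points of $I$ at which $\varphi(\Lambda(b))$ lies below $k$, and those at which it lies above $k$, then partition $I$ into two nonempty sets. Each is the intersection of $I$ with finitely many cells, so each is closed. This contradicts connectedness and proves the claim.

**Step IV: the sharp upper bound.** Let $r=1/\varepsilon\ge n$ and $\|a\|=1$. If $s\ge r$ and $v\in\Lambda(sa)$, then $v\ne0$ and $\|a-v/s\|\le\varepsilon$. It is thus enough to find a small subset of $\Lambda$ that meets $\bigcup_{s\ge r}\Lambda(sa)$ for every unit vector $a$.

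Suppose first that $\varphi(a)\le n/16$. Put $T=\lceil nr/16+n/4\rceil$. On $\Lambda(ra)$ we have $\varphi\le T$, and $\varphi$ tends to infinity along the ray. By the claim, the union meets
$$V_1=\{v\in\Lambda:\varphi(v)=T\}.$$
To count $V_1$, choose the set of nonnegative coordinates, of size $k$, and distribute $T$ units over it and $T$ units over its complement. This gives
$$|V_1|\le\sum_{k=1}^{n-1}\binom nk\frac{(T+n)^{n-2}}{(k-1)!\,(n-k-1)!}\le\frac{4^{n-1}(T+n)^{n-2}}{(n-2)!}.$$
We have $T+n\le\frac{nr}{16}(1+26/r)$, $r\ge n$ and $n^{n-2}/(n-2)!\le\exp(n)$. Hence $|V_1|\le4\exp(28)\,r^{n-2}$.

Suppose next that $\varphi(a)>n/16$, and let $s$ run from $r$ to $r(1+32/n)$. Then $\varphi(sa)$ rises by more than $2r$. The values of $\varphi$ on $\Lambda(sa)$ at the two ends therefore differ by more than $2r-n/2\ge\lceil r\rceil$. By the claim, every residue modulo $\lceil r\rceil$ occurs along the way.

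All the lattice points involved have norm at most $r(1+32/n)+1$. The number of such points is at most
$$\big(r(1+32/n)+2\big)^{n-1}\le\exp(34)\,r^{n-1}.$$
Group them by the residue of $\varphi$ modulo $\lceil r\rceil$, and let $V_2$ be the smallest group. This choice does not depend on $a$, the union meets $V_2$, and $|V_2|\le\exp(34)\,r^{n-2}$.

The nonzero elements of $V_1\cup V_2$ form an $\varepsilon$-ray cover of size at most $\exp(35)\,\varepsilon^{-(n-2)}$. ∎
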